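# Optimal surrogate functions and the sample and batch complexity of stable policy optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as TRPO, PPO and FMA-PG maximize a surrogate function so that one batch of data supports many policy updates. We determine, up to logarithmic factors, how many trajectories and batches any method needs to reach a local optimum. For an arbitrary finite policy class $\Pi$ and trust regions of size $C$, the answer is $C\log|\Pi|/\epsilon^3$ trajectories in $1/\epsilon$ batches. For stationary points of a smooth parameterization with score bound $G$, it is $K^3$ trajectories in $K$ batches, where $K=G/(\epsilon\sqrt{1-\gamma})$. In each case a surrogate method attains both bounds at once and, with high probability, improves the policy at every update. The lower bounds apply to all algorithms, with unlimited computation and data reuse. The second holds for a Gaussian policy with only logarithmically many parameters. Finally, methods that guarantee improvement from the current occupancy measure and action values alone can need quadratically more batches, and exponentially more under gradient domination, even with an exact critic.

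## 1 INTRODUCTION

Policy gradient (PG) methods in their basic form collect new data after every update. CPI (Kakade and Langford, 2002), TRPO and PPO (Schulman et al., 2015, 2017) instead build a surrogate function from one batch and optimize it without further interaction. Vaswani et al. (2022) derived a general family of surrogates, FMA-PG, and proved monotonic improvement for any policy parameterization. Their analysis uses exact action values, and they left sampling errors and the design of sample-efficient methods to future work.

Variance-reduced PG methods find an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories, collected in order $\epsilon^{-2}$ batches (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2024). The exponent 3 is optimal for algorithms that query a stochastic gradient oracle in very high dimension (Arjevani et al., 2023; Paczolay et al., 2024). Oracle bounds do not cover surrogate methods, which know the parameterization and can reweight a trajectory for every policy. Indeed, reuse gives faster rates when importance weights are uniformly controlled (Montenegro et al., 2025), and its role in PPO remains under study (Doering et al., 2026; Montenegro et al., 2026). The underlying question is *how much interaction local policy improvement requires when data can be reused freely*. We answer it through the following contributions.

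**Optimal surrogate methods**: In Sections 3 and 4, we give two methods built from whole trajectories. The first handles any finite policy class. The second runs in polynomial time on smooth parameterizations, and its sample bounds have no explicit dependence on the dimension. Both improve monotonically from sampled data and need no critic or coverage assumption.

**Lower bounds for every algorithm**: In Section 5.1, we show that both methods are optimal up to logarithmic factors, in trajectories and in batches. Hence monotonic improvement is essentially free in the worst case, and no form of data reuse improves the exponent 3.

**Limits of state-action surrogates**: In Section 5.2, we show that the optimal number of batches is out of reach for FMA-PG and for all methods with the same form of guarantee.

## 2 PROBLEM FORMULATION

We consider a Markov decision process (MDP) with measurable state and action spaces, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The normalized return is
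$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge1}\gamma^{h-1}r_h\in[0,1].$$
We write $\mu^\pi$ for the discounted state-action occupancy measure and $Q^\pi$ for the unnormalized action values.

A *trajectory* $\tau$ starts from the initial distribution and stops after each step with probability $1-\gamma$. Its length $|\tau|$ has mean $H$, and its last reward $R(\tau)$ has mean $J(\pi)$. Its importance weight is
$$w_{\pi'/\pi}(\tau)=\prod_{h\le|\tau|}\frac{\pi'(a_h|s_h)}{\pi(a_h|s_h)}.$$
A *batch* is a set of trajectories whose behavior policies are fixed before any of them is observed.

Finding the best policy in a general class is statistically intractable (Jia et al., 2023). We study the two local goals that PG methods pursue.

**Local optima.** Let $\Pi$ be a finite policy class. A network with $d$ weights of $p$ bits has $\log|\Pi|\le dp$. For $C\ge1$, the *trust region* $\mathcal N_C(\pi)$ contains those $\pi'\in\Pi$ whose trajectory law is absolutely continuous with respect to that of $\pi$ and satisfies $\mathbb E_\pi[w_{\pi'/\pi}^2]\le C$. We call $\pi$ a *$(C,\epsilon)$-local optimum* if $J(\pi')\le J(\pi)+\epsilon$ for all $\pi'\in\mathcal N_C(\pi)$. This notion does not depend on a parameterization.

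**Stationary points.** Let $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities that are twice continuously differentiable in $\theta$. We call the parameterization *$G$-smooth* if, for all $\theta,s,a$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le G^2,\qquad \|\nabla^2\log\pi_\theta(a|s)\|_{\rm op}\le G^2 .$$
This covers log-linear policies and fixed-variance linear Gaussian policies with bounded features. A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$. We set $K=G\sqrt H/\epsilon$ and assume $K\ge1$.

A learner is given the policy class and an initial policy $\pi_0$. It *succeeds* if, with probability at least $1/2$, its output $\hat\pi$ meets the goal and $J(\hat\pi)\ge\frac45J(\pi_0)$. The last condition excludes useless answers, such as saturated softmax policies, which are nearly stationary in every MDP. Our algorithms satisfy $J(\hat\pi)\ge J(\pi_0)$.

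## 3 TRAJECTORY SURROGATES FOR POLICY GRADIENT

### 3.1 Arbitrary Policy Classes

Given trajectories $\tau_1,\dots,\tau_n$ from $\pi_t$, define
$$\ell_t(\pi)=\frac1{\lambda n}\sum_{i=1}^n\log\big(1+\lambda R(\tau_i)\,w_{\pi/\pi_t}(\tau_i)\big),\qquad \lambda=\frac{\epsilon}{8C}.\tag{1}$$
This is the logarithmic smoothing estimator of Sakhi et al. (2024), applied to trajectories. The logarithm discounts policies that the batch covers poorly, so no constraint is needed.

> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. Collect $n$ trajectories with $\pi_t$, and let $\pi_{t+1}$ maximize $\ell_t$ over $\Pi$.
> 2. If $\ell_t(\pi_{t+1})\le\ell_t(\pi_t)+\epsilon/2$, return $\pi_t$.

### 3.2 Smooth Parameterizations

For smooth parameterizations, an inner loop can replace the exact maximization. Rescale $\theta$ so that $G^2H=1$. The target gradient norm is then $1/K$. With data from $\pi_{\theta_t}$, put
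$$f_i(\theta)=R(\tau_i)\,w_{\pi_\theta/\pi_{\theta_t}}(\tau_i).$$
Let $\mathrm{clip}$ be the projection onto the centered ball of radius $M$.

> **Algorithm 2.** For $t=0,\dots,T-1$:
> 1. Collect $2n$ trajectories with $\pi_{\theta_t}$.
> 2. Set $\omega_0=\theta_t$ and $v_0=\sum_{i\le n}\mathrm{clip}(\nabla f_i(\omega_0)/n)$.
> 3. For $k=0,\dots,n-1$: return $\omega_k$ if $\|v_k\|\le3/(4K)$, and otherwise set
> $$\omega_{k+1}=\omega_k+\frac{v_k}{4n\|v_k\|},\qquad v_{k+1}=v_k+\mathrm{clip}\big(\nabla f_{n+k+1}(\omega_{k+1})-\nabla f_{n+k+1}(\omega_k)\big).$$
> 4. Set $\theta_{t+1}=\omega_n$.

The inner loop is the normalized SPIDER method of Fang et al. (2018), with the usual clipping against heavy tails (Gorbunov et al., 2020). All its updates use data from one policy.

## 4 THEORETICAL GUARANTEES

The results of this section are proved in Appendix A. The improvement argument of Vaswani et al. (2022) requires a uniform lower bound on $J$. The sampled surrogate (1) is one, up to a small offset, and it is also accurate throughout the trust region.

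**Proposition 1** (Sampled lower bound). *If $n\ge128\,C\epsilon^{-2}\log(2|\Pi|/\delta)$, then with probability at least $1-\delta$,*
$$\ell_t(\pi)\le J(\pi)+\tfrac{\epsilon}{16}\ \ \text{for all }\pi\in\Pi,\qquad \ell_t(\pi)\ge J(\pi)-\tfrac{3\epsilon}{16}\ \ \text{for all }\pi\in\mathcal N_C(\pi_t).$$

**Theorem 1** (Arbitrary classes). *Let $T=\lfloor4/\epsilon\rfloor+1$ and $n=\lceil128\,C\epsilon^{-2}\log(2|\Pi|T/\delta)\rceil$. With probability at least $1-\delta$, every accepted update of Algorithm 1 increases $J$ by more than $\epsilon/4$, and the algorithm returns a $(C,\epsilon)$-local optimum.*

The improvement guarantee also holds when $\ell_t$ is maximized inexactly.

For smooth parameterizations, we prove that importance weights have bounded moments on a ball whose radius does not depend on $\epsilon$. This allows one batch to support a long sequence of updates.

**Proposition 2** (Range of one batch). *Let $G^2H=1$, $\sigma=50$ and $w_\theta=w_{\pi_\theta/\pi_{\bar\theta}}$. If $\|\theta-\bar\theta\|\le1/4$ and $\|u\|=1$, then*
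$$\mathbb E_{\bar\theta}\|\nabla w_\theta\|^2\le\sigma^2,\qquad \mathbb E_{\bar\theta}\|\nabla^2w_\theta\,u\|^2\le\sigma^2 .$$

**Theorem 2** (Smooth parameterizations). *For any $T\ge1$ and $\delta\le1/2$, let $\iota=\log(2T/\delta)$, $n=\lceil512\sigma^2K^2\iota\rceil$ and $M=\sigma\sqrt{2/(n\iota)}$. With probability at least $1-\delta$, every inner update of Algorithm 2 increases $J$, every completed batch increases it by at least $1/(16K)$, and any returned point is $\epsilon$-stationary.*

*In particular, $T=\lfloor16K\rfloor+1$ batches and $O(K^3\log(K/\delta))$ trajectories suffice.*

Many global analyses of PG assume weak gradient domination (Yuan et al., 2022; Fatkhullin et al., 2023). We need it only on a superlevel set:
$$\|\nabla J(\theta)\|\ge\mu_0\,(J^*-J(\theta)-\epsilon_0)\quad\text{whenever }J(\theta)\ge J(\theta_0),\tag{2}$$
where $J^*=\sup_\theta J(\theta)$.

**Corollary 1** (Linear rate in batches). *Assume (2) and let $\kappa=\max\{1,G\sqrt H/\mu_0\}$. With high probability, a restarted version of Algorithm 2 improves monotonically and reaches $J^*-J\le\epsilon_0+\epsilon$ with $O(\kappa\log(1/\epsilon))$ batches and $\tilde O(\kappa^3/\epsilon^2)$ trajectories.*

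**Connection to importance-sampled policy search**: Optimizing reweighted trajectories is an established idea (Peshkin and Shelton, 2002; Thomas et al., 2015; Le Roux, 2016; Metelli et al., 2018). Proposition 1 follows the concentration argument behind logarithmic smoothing. The main new fact about Algorithm 1 is that it is optimal, although it discards each batch after one round.

**Comparison to variance-reduced PG**: The methods cited in Section 1 collect data at every inner iterate. Theorem 2 keeps their $\epsilon^{-3}$ trajectories and reduces the number of batches from $\epsilon^{-2}$ to $\epsilon^{-1}$. It also gives the monotonicity that Papini et al. (2022) obtain for plain PG with large batches. Under (2) alone, the earlier bounds known to us use a power of $1/\epsilon$ many batches.

## 5 LOWER BOUNDS

### 5.1 Arbitrary Learners

Here the learner may be randomized, use any behavior policies inside or outside the class, and observe trajectories of any length. It need not improve monotonically. Suppose it uses at most $N$ trajectories in at most $B$ batches. We write $c$ for a sufficiently small absolute constant. Both theorems are proved in Appendix B.

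**Theorem 3** (Local optima). *Let $\gamma\ge1/2$, $C\ge24$, $\epsilon\in(0,1)$, $L\ge c^{-1}\log(C/\epsilon)$ and $\epsilon\log L\le c$. There are a class with $\log|\Pi|\le L$, an initial policy and a family of finite MDPs such that any learner that succeeds in finding a $(C,\epsilon)$-local optimum on each of them has*
$$N\ge\frac{c\,CL}{(\epsilon\log L)^3}.$$
*If $N\le e^{cL}$, it also has $B\ge c/(\epsilon\log L)$.*

Thus Theorem 1 is optimal in $C$, $\log|\Pi|$ and $\epsilon$, up to powers of $\log\log|\Pi|$. Optimizing within one trust region takes about $C\log|\Pi|/\epsilon^2$ trajectories. In the worst case, this cost must be paid anew about $1/\epsilon$ times.

**Theorem 4** (Stationary points). *Let $\gamma\ge1/2$, $K\ge2$ and $N\ge1$. There are $d=O(\log(N+K))$ and a family of MDPs with action space $\mathbb R^d$ with the following property. For the $G$-smooth Gaussian policy $\pi_\theta(\cdot|s)=\mathcal N(G\theta/\sqrt d,I_d)$ with $\theta_0=0$, any learner that succeeds in finding an $\epsilon$-stationary point on each of them has*
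$$N\ge T^3\quad\text{and}\quad B\ge T,\qquad\text{where }T=\big\lfloor cK/\log^2(N+K)\big\rfloor .$$

Thus $\tilde\Theta(K^3)$ trajectories are necessary and sufficient. With polynomially many trajectories, so are $\tilde\Theta(K)$ batches. For the gradient of the unnormalized return, the sample complexity is $\tilde\Theta\big(G^3(1-\gamma)^{-9/2}\epsilon^{-3}\big)$.

Both constructions are chains of locks. The return rises slowly along the chain and drops by a constant when a lock is given the wrong key. Each key can be learned from a weak signal, which is visible only to a learner holding the previous key.

**Comparison to oracle lower bounds**: Sequentially revealed structure underlies lower bounds for local search (Aldous, 1983) and nonconvex optimization (Carmon et al., 2020; Arjevani et al., 2023). The latter use a new dimension for each step, and Paczolay et al. (2024) transfer this approach to PG. Theorem 4 reuses two short blocks of coordinates and restricts only the number of interactions.

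**Comparison to supervised learning**: With $d$ parameters and a fixed data distribution, uniform convergence of gradients gives a rate of $\tilde O(d/\epsilon^2)$ (Mei et al., 2018). Since $d$ is logarithmic in Theorem 4, the extra factor $1/\epsilon$ comes from the dependence of the data on the policy.

### 5.2 State-Action Surrogates

A *state-action rule* computes $\theta_{t+1}$ from $t$, $\theta_t$ and the exact pair $(\mu^{\pi_t},Q^{\pi_t})$. It is *safe* if $J(\theta_{t+1})\ge J(\theta_t)$ in every MDP and from every $\theta_t$. An example is any inner loop that does not decrease the FMA-PG softmax surrogate with its theoretical step-size (Vaswani et al., 2022, Proposition 3). The penalized form of TRPO is another. We prove the following in Appendix C.

**Theorem 5** (Safe state-action rules are slow). *Let $\gamma=1/2$, $\pi_\theta(\cdot|s)=\mathcal N(\theta,1)$ and $\theta_0=0$.*

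1. *For every $\epsilon\le1/4000$, there is an MDP on which every safe rule needs $\Omega(\epsilon^{-2})$ updates to reach an $\epsilon$-stationary point.*
2. *There is an MDP satisfying (2) with $\mu_0=1/16$ and $\epsilon_0=0$ on which every safe rule needs $\Omega(1/\epsilon)$ updates to reach $J^*-J\le\epsilon$.*

Each such update requires the evaluation of a new policy. Theorem 2 and Corollary 1 solve the same problems from samples in $O(1/\epsilon)$ and $O(\log(1/\epsilon))$ batches. The pair $(\mu^\pi,Q^\pi)$ omits the correlation between decisions at different times, so it does not determine the curvature of $J$. Trajectories retain this information.

## 6 CONCLUSION

We characterized the number of trajectories and batches needed for local policy optimization, both for arbitrary policy classes and for smooth parameterizations. Surrogate functions reduce the number of batches to order $1/\epsilon$ while preserving monotonic improvement. In the worst case they cannot reduce the number of trajectories below order $\epsilon^{-3}$, up to logarithms.

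Logarithmic gaps remain. Algorithm 1 needs exact maximization to certify local optimality. The lower bounds in Section 5.1 concern outputs that retain four fifths of the initial return. Theorem 5 does not cover rules that combine evaluations of several policies.

## Organization of the Appendix

- A: Proofs for Section 4
- B: Proofs for Section 5.1
- C: Proofs for Section 5.2

## A Proofs for Section 4

**Proof of Proposition 1.** Fix $\pi$ and let $X=Rw_{\pi/\pi_t}\ge0$. We always have $\mathbb EX\le J(\pi)$, so
$$\mathbb E\,e^{\lambda n\ell_t(\pi)}=(1+\lambda\mathbb EX)^n\le e^{\lambda nJ(\pi)}.$$
If $\pi\in\mathcal N_C(\pi_t)$, then $\mathbb EX=J(\pi)$ and $\mathbb EX^2\le C$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$,
$$\mathbb E\,e^{-\lambda n\ell_t(\pi)}\le e^{-\lambda n(J(\pi)-\lambda C)}.$$
Apply Markov's inequality and a union bound, using $\lambda C=\epsilon/8$ and $\log(2|\Pi|/\delta)/(\lambda n)\le\epsilon/16$. ∎

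**Proof of Theorem 1.** With probability at least $1-\delta$, Proposition 1 holds in every round. Note that $\pi_t\in\mathcal N_C(\pi_t)$. An accepted update satisfies
$$J(\pi_{t+1})\ge\ell_t(\pi_{t+1})-\tfrac\epsilon{16}>\ell_t(\pi_t)+\tfrac{7\epsilon}{16}\ge J(\pi_t)+\tfrac\epsilon4 .$$
Since $J\in[0,1]$, the algorithm returns within $T$ rounds. At that time, every $\pi\in\mathcal N_C(\pi_t)$ satisfies
$$J(\pi)\le\ell_t(\pi)+\tfrac{3\epsilon}{16}\le\ell_t(\pi_t)+\tfrac{11\epsilon}{16}\le J(\pi_t)+\tfrac{3\epsilon}4 .\qquad∎$$

**Proof of Proposition 2.** Condition on $\nu=|\tau|/H$, whose law does not depend on the policy. Let $\Lambda_\theta=\sum_h\log\pi_\theta(a_h|s_h)$ and $S_\theta=\nabla\Lambda_\theta$. Then $\|\nabla^2\Lambda_\theta\|\le\nu$. Under $\pi_\theta$ the scores are martingale differences, so $\mathbb E_\theta[\|S_\theta\|^2\mid\nu]\le\nu$.

For $\|z\|\le1/4$, put $\theta'=2\theta-\bar\theta+z$, so that $\|\theta'-\theta\|\le1/2$. Adding the Taylor bounds at $\theta$ for $\Lambda_{\bar\theta}$ and $\Lambda_{\theta'}$ gives
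$$\Lambda_{\bar\theta}+\Lambda_{\theta'}\ge2\Lambda_\theta+\langle S_\theta,z\rangle-\nu/4,\qquad\text{that is,}\qquad w_\theta^2e^{\langle S_\theta,z\rangle}\le e^{\nu/4}w_{\theta'} .$$
Also $\|S_\theta\|\le\|S_{\theta'}\|+\nu/2$. Changing measure to $\pi_{\theta'}$ yields
$$\mathbb E_{\bar\theta}\big[w_\theta^2e^{\langle S_\theta,z\rangle}(1+\|S_\theta\|^2)\mid\nu\big]\le e^{\nu/4}(1+\nu)^2 .\tag{3}$$

We have $\nabla w_\theta=w_\theta S_\theta$ and $\nabla^2w_\theta\,u=w_\theta(S_\theta\langle S_\theta,u\rangle+\nabla^2\Lambda_\theta u)$. Use $x^2\le16(e^{x/4}+e^{-x/4})$ with $x=\langle S_\theta,u\rangle$, and apply (3) with $z\in\{0,\pm u/4\}$. Both second moments are then at most
$$\mathbb E\big[(64+2\nu^2)(1+\nu)^2e^{\nu/4}\big].$$
Finally, $\mathbb P(\nu>x)\le e^{1-x}$, so $\nu$ is stochastically dominated by one plus a standard exponential variable. For that variable, direct integration gives a value below $2200<\sigma^2$. ∎

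**Proof of Theorem 2.** We work in the units $G^2H=1$ and fix a batch. All inner iterates lie within $1/4$ of $\theta_t$. On this ball $J=\mathbb Ef_i$. Proposition 2 and Fubini's theorem give $\nabla J=\mathbb E\nabla f_i$ and
$$\mathbb E\|\nabla f_i(\omega)-\nabla f_i(\omega')\|^2\le\sigma^2\|\omega-\omega'\|^2 .$$
In particular, $\nabla J$ is $\sigma$-Lipschitz.

Let $X_1,\dots,X_{2n}$ be the vectors passed to $\mathrm{clip}$, set to zero after a return. Let $\mathbb E_i$ denote expectation given $\tau_1,\dots,\tau_{i-1}$. The iterate $\omega_{k+1}$ does not depend on $\tau_{n+k+1}$. Hence
$$\sum_{i\le n+k}\mathbb E_iX_i=\nabla J(\omega_k),\qquad\sum_{i\le2n}\mathbb E_i\|X_i\|^2\le V:=2\sigma^2/n .$$
The clipping radius is $M=\sqrt{V/\iota}$. Since $\|x-\mathrm{clip}(x)\|\le\|x\|^2/M$, the total bias is at most $\sqrt{V\iota}$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If a martingale starts at zero, has increments of norm at most $b$, and has total conditional variance at most $V$, then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2V+2br/3))$. Take $b=2M$ and $r=3\sqrt{V\iota}$. With probability at least $1-\delta/T$,
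$$\|v_k-\nabla J(\omega_k)\|\le4\sqrt{V\iota}\le\frac1{4K}\quad\text{for all }k .$$

On this event, a returned point has gradient norm at most $1/K$. If the algorithm takes a step, then $\langle\nabla J(\omega_k),v_k/\|v_k\|\rangle\ge1/(2K)$, and
$$J(\omega_{k+1})-J(\omega_k)\ge\frac1{4n}\Big(\frac1{2K}-\frac{\sigma}{8n}\Big)\ge\frac1{16nK}.$$
Sum over $k$ and take a union bound over batches. At most $16K$ batches can be completed. ∎

**Proof of Corollary 1.** In the units $G^2H=1$, condition (2) implies $J^*-J\le\epsilon_0+\kappa\|\nabla J\|$. For $i=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, run Algorithm 2 from the current point with $K=2^i\kappa$ and $T=\lceil16\kappa\rceil$. Divide the failure probability equally among these stages.

Suppose the gap before stage $i$ is at most $\epsilon_0+2^{1-i}$, as holds for $i=1$. If the stage returns a point, its gap is at most $\epsilon_0+2^{-i}$. Otherwise the stage gains at least $T/(16K)\ge2^{-i}$, with the same result. Summing the costs proves the claim. ∎

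## B Proofs for Section 5.1

### B.1 A Chain of Locks

Let the *keys* $b=(b_1,\dots,b_T)$ be independent and uniform in a set $\mathcal B$ of size $2^k$. A learner submits at most $N$ queries, followed by a final query that is not answered. Queries are generated from earlier answers and from randomness independent of $b$.

The answer to $x$ is a fresh Bernoulli variable with mean $r_b(x)$. A query contains at most one guess for each key, and it *opens lock $j$* if its guess for $b_j$ is correct. The learner wins if the final query opens lock $T$.

Suppose that for each $j$ there are functions $r_j(x;b_{\le j})$ and $\bar r_j(x;b_{<j})$, with values in $[1/4,3/4]$, such that the following hold for an integer $m$.

- **(L1)** If $x$ opens none of the locks $j,\dots,T$, then $r_b(x)=r_j(x)$.
- **(L2)** Fix $b_{<j}$ and a history with a pending query. Draw $b_j$ afresh, and give all further answers with mean $\bar r_j$. With probability at least $1-2^{-k/2}$, the next $m$ queries, including the pending one, satisfy $\sum(r_j(x)-\bar r_j(x))^2\le k/300$.

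**Lemma 1.** *Let $k\ge40$ and $\max\{N+1,12T\}\le2^{k/2}$. If $N<mT/2$, or if the queries form fewer than $T$ batches, the learner wins with probability at most $1/3$.*

**Proof.** *Batches.* Count the final query as one more batch. Consider a modified game in which batch $j$ is answered using $r_j$. The queries of batch $j$ are then independent of $b_j,\dots,b_T$. The probability that, for some $j$, a query of batch $j$ opens a lock $i\ge j$ is therefore at most $(N+1)T2^{-k}\le1/12$. By (L1), the real and modified games can be coupled to agree until this happens. The learner cannot win without it.

*Queries.* Consider a modified game with phases $1,\dots,T$. In phase $j$, queries are answered using $r_j$. A query that opens lock $j$ ends the phase and is passed, unanswered, to the next phase.

Call a query *lucky* if it remains in phase $j$ and opens a lock $i>j$. Everything up to that point is independent of $b_i$, so a lucky query occurs with probability at most $1/12$. By (L1), the two games agree until then. Without a lucky query, winning requires all $T$ phases to end.

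Call a phase *short* if it ends after fewer than $m$ answers. Condition on $b_{<j}$ and on the history at the start of phase $j$. The key $b_j$ is still uniform. Let $E$ be the event that one of the next $m$ queries opens lock $j$ or takes the sum in (L2) above $k/300$. A short phase implies $E$. Stop the transcript at the first such query, before its answer, or else after $m$ queries.

Let $P$ and $\bar P$ be the joint laws of $b_j$ and this transcript under $r_j$ and $\bar r_j$. Under $\bar P$, the unstopped sequence of queries is independent of $b_j$. With (L2), this gives
$$\bar P(E)\le(N+1)2^{-k}+2^{-k/2}\le2^{1-k/2}.$$
For Bernoulli means in $[1/4,3/4]$ we have $\mathrm{KL}(p\|q)\le\frac{16}3(p-q)^2$. The chain rule gives $\mathrm{KL}(P\|\bar P)\le16k/900$. By data processing, $P(E)\log(1/\bar P(E))\le\mathrm{KL}(P\|\bar P)+\log2$. Hence
$$P(E)\le\frac{0.026k+1}{k/2-1}\le\frac18 .$$

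If all phases end and $N<mT/2$, more than half of them are short. By Markov's inequality, this has probability at most $1/4$. The winning probability is at most $1/4+1/12$. ∎

### B.2 Proof of Theorem 3

Set
$$k=\lfloor L/2\rfloor,\quad A=\lfloor C/12\rfloor,\quad I=\lceil\log_2(2k)\rceil,\quad T=\Big\lfloor\frac1{200(I+1)\epsilon}\Big\rfloor,\quad\alpha=\frac1{8T},\quad\Delta=\frac\alpha{I+1}.$$
For small $c$, the hypotheses give $A\ge2$, $T\ge7$, $k\ge40$ and $2^{k/2}\ge1+\max\{A^2,AkT^3\}$. Let $b_0=b_{T+1}$ be a fixed, known element of $\mathcal B$.

**The MDPs.** The initial state is a uniformly random function $z:\mathcal B\to[A]$. An action $(j,v,l,y)$ consists of a *slot* $(j,v)\in\{0,\dots,T\}\times\mathcal B$, a label $l\in[A]$ and a bit $y\in\{0,1\}$. It guesses $v$ for $b_j$. It earns no immediate reward. With probability
$$r_b=\frac14+\frac y8+\mathbf 1\{v=b_j\}\Big(\frac14+\alpha\,\mathbf 1\{l=z(b_{j+1})\}\Big),$$
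it leads to an absorbing state with reward 1, and otherwise to one with reward 0. Thus $J=\gamma\,\mathbb Er_b$, and each trajectory amounts to one query $(z,j,v,l,y)$.

**The lock conditions.** Define $r_j$ by setting the first indicator to zero for slots of index at least $j$. Define $\bar r_j$ by also deleting the $\alpha$-term for slots of index $j-1$. Then (L1) holds, and $(r_j-\bar r_j)^2\le\alpha^2\mathbf 1\{l=z(b_j)\}$.

We verify (L2) for $m=\lfloor AkT^2/40\rfloor\ge Ak$ by a standard list-decoding count. Consider $m$ fresh initial states $z_1,\dots,z_m$. For a label sequence $l_1,\dots,l_m$, call $u\in\mathcal B$ *heavy* if $l_h=z_h(u)$ for at least $6m/A$ indices $h$.

For a fixed sequence, these events are independent across $u$, and each has probability at most $2^{-6m/A}$ by the Chernoff bound. The probability that some sequence has $A^2$ heavy elements is therefore at most
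$$A^m\big(2^k2^{-6m/A}\big)^{A^2}\le2^{-4mA}\le2^{-k}.$$
In (L2), $b_j$ is independent of the states and labels, so it is heavy with probability at most $(A^2+1)2^{-k}\le2^{-k/2}$. Otherwise, allowing one more match for the pending query, the sum in (L2) is at most $7m\alpha^2/A\le k/300$.

**The policies.** Let $p_0=1/(4(T+1)2^k)$ and $p_{i+1}=\sqrt{p_i}/2$. Then $4p_i=(4p_0)^{2^{-i}}$, so $p_i\le1/4$ and $p_I\ge1/8$. For $0\le j<T$, $v,u\in\mathcal B$ and $0\le i\le I$, the policy $\pi_{j,v,u,i}$ chooses its slot and label as follows.

| Probability | Slot | Label |
|---|---|---|
| $1/4$ | uniform | uniform |
| $1/4$ | $(j,v)$ | $z(u)$ |
| $1/2-p_i$ | $(j,v)$ | uniform |
| $p_i$ | $(j+1,u)$ | uniform |

Independently, it sets $y=1$ with probability $q=\frac14+(j(I+1)+i)\Delta\in[\frac14,\frac38]$. All policies agree in the absorbing states. The class has $T(I+1)4^k\le e^L$ elements, and the initial policy is $\pi_{0,b_0,b_0,0}$.

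Write $\beta=\frac14+\frac\alpha A$, $\mathbf 1_v=\mathbf 1\{v=b_j\}$ and $\mathbf 1_u=\mathbf 1\{u=b_{j+1}\}$. Then
$$\frac{J(\pi_{j,v,u,i})}\gamma=\frac14+\frac q8+\frac{\beta}{4\cdot2^k}+\beta\Big[\Big(\frac34-p_i\Big)\mathbf 1_v+p_i\mathbf 1_u\Big]+\frac\alpha4\Big(1-\frac1A\Big)\mathbf 1_v\mathbf 1_u .\tag{4}$$

**The only successful output.** If $v\ne b_j$, then (4) is at most $\frac{19}{64}+\frac\beta4+2^{-k}$. For the initial policy it is at least $\frac9{32}+\frac{3\beta}4-2^{-k}$. Since $\beta\ge1/4$, the first number is less than $4/5$ of the second. So a successful output has $v=b_j$.

For $\pi=\pi_{j,b_j,u,i}$, define
$$\pi'=\begin{cases}\pi_{j,b_j,b_{j+1},0}&\text{if }u\ne b_{j+1},\\ \pi_{j,b_j,b_{j+1},i+1}&\text{if }u=b_{j+1},\ i<I,\\ \pi_{j+1,b_{j+1},b_{j+2},0}&\text{if }u=b_{j+1},\ i=I,\ j<T-1.\end{cases}$$
In the first case, (4) increases by at least $\alpha/8-I\Delta/8=\Delta/8$. In the other two, it increases by exactly $\Delta/8$. Thus $J(\pi')-J(\pi)\ge\Delta/16>\epsilon$.

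We check that $\pi'\in\mathcal N_C(\pi)$. Fix $z$. For a measure $\rho$ on slots and labels, let $\|\rho\|^2=\sum\rho^2/\pi$. We bound the rows of $\pi'$ in this norm.

- The first row is shared with $\pi$, so its norm is at most $1/2$.
- The two middle rows have total mass at most $3/4$. They lie on a slot where $\pi$ gives every label probability at least $1/(8A)$. Their sum has norm at most $\frac34\sqrt{8A}$.
- The last row spreads a mass $p'$ uniformly over one slot. The policy $\pi$ spreads at least some mass $p$ uniformly over that slot, with $p'\le\sqrt p/2$. Here $p=p_i$ in the second case and $p=p_0$ otherwise. The norm is at most $1/2$.

The total norm is at most $1+\frac34\sqrt{8A}\le\sqrt{8A}$. The independent bit $y$ multiplies the second moment by at most $3/2$. So $\mathbb E_\pi w_{\pi'/\pi}^2\le12A\le C$.

The only possible successful output is therefore $\pi_{T-1,b_{T-1},b_T,I}$, which identifies $b_T$. If $N+1>2^{k/2}$, then $N\ge AkT^3$. Otherwise Lemma 1 gives $N\ge mT/2$ and $B\ge T$. Substituting the parameters proves the theorem. ∎

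### B.3 Proof of Theorem 4

Set
$$k=\max\{40,\lceil2\log_2(12(N+K))\rceil\},\qquad d=2k+1,\qquad T=\Big\lfloor\frac K{2\cdot10^5k^2}\Big\rfloor .$$
It suffices to prove the claim for this $T$, and we may assume $T\ge1$. Let $\mathcal B=\{\pm1\}^k$ and $\alpha=1/(60kT)$.

**The reward function.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{2k}$, and divide $y$ into two blocks of $k$ coordinates. Let $y^{[j]}$ be the block with index $j\bmod2$. The point $x$ guesses $\mathrm{sign}(y^{[j]})$ for $b_j$, with $\mathrm{sign}(0)=1$.

Define a curve $g:\mathbb R\to\mathbb R^{2k}$ with $g(t)=0$ for $t\le0$. For $j=1,\dots,T$, its block $g^{[j]}$ moves linearly to $2b_j$ during $[3j-3,3j-2]$. There is no other movement. Each coordinate has speed at most 4, and the $\ell_1$-speed is at most $4k$.

Let the piecewise linear window $W_j(t)$ rise from 0 to 1 on $[3j-2,3j-1]$, equal 1 on $[3j-1,3j+2]$, and fall to 0 on $[3j+2,3j+3]$. It is zero elsewhere, except that $W_T$ stays at 1 after it rises. At most one window varies at any time, and
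$$W_j(t)>0\quad\Longrightarrow\quad g^{[j]}(t)=2b_j.\tag{5}$$
Let $D_j(y)=\max_i\big(1-b_{j,i}\,y^{[j]}_i\big)_+$, which is at least 1 when the guess for $b_j$ is wrong. Define
$$U(x)=\frac12+\alpha\Big(5k\min\{t,3T\}-\|y-g(t)\|_1\Big)-\sum_{j=1}^T\min\{W_j(t),D_j(y)\},$$
and $r_b=\max\{U,1/4\}$. Then $U\le3/4$, and $U$ is 2-Lipschitz in each coordinate.

**The lock conditions.** Suppose $x$ opens none of the locks $j,\dots,T$. If $t\ge3j-1$, some window $W_i$ with $i\ge j$ equals 1, so $r_b(x)=1/4$. If $t<3j-1$, the terms of the sum with index above $j$ vanish, term $j$ equals $W_j(t)$, and $g(t)$ depends only on $b_{\le j}$.

These formulas define $r_j$ at every $x$, and (L1) holds. Define $\bar r_j$ by replacing $b_j$ with a fixed string. As $b_j$ enters $r_j$ only through $g$, we have $|r_j-\bar r_j|\le4k\alpha=1/(15T)$. So (L2) holds with $m=2T^2$.

**The MDPs.** Let $h=\lfloor H\rfloor$ and $\zeta=1/(40\sqrt k)$. For the first $h$ steps the reward is zero, and the state records the time and the sum of the actions. The process then enters an absorbing state with reward 1 with probability $r_b\big(\zeta h^{-1/2}\sum_{l\le h}a_l\big)$, and one with reward 0 otherwise.

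Each trajectory amounts to one query. For the Gaussian policy,
$$J(\theta)=\gamma^hf(x_\theta),\qquad x_\theta=\zeta G\sqrt{h/d}\;\theta,\qquad f(x)=\mathbb E\,r_b(x+\zeta\xi),\quad\xi\sim\mathcal N(0,I_d).$$
Since $H\ge2$, we have $\gamma^h\ge1/4$ and $h\ge H/2$.

Let $\mathrm{Box}(x)$ be the $\ell_\infty$-ball of radius $1/20$ around $x$. The probability that $x+\zeta\xi$ leaves it is
$$p\le2de^{-2k}\le\alpha/100,$$
where we used $T\le2^{k/2}$. On $\mathrm{Box}(0)$ we have $U\ge0.49$, so $f(0)\ge0.48$. A successful output therefore satisfies $f(x_\theta)\ge3/8$.

**There are no early stationary points.** Suppose $x=(t,y)$ does not open lock $T$. We claim that there is a signed coordinate direction $u$ such that $\partial_uU\ge\alpha$ almost everywhere on $\mathrm{Box}(x)$. On this box, each $y_i-g_i(t)$ differs from its central value by at most $1/4$.

*Case 1: $|y_i-g_i(t)|>1/2$ for some $i$.* Let $u$ move $y_i$ towards $g_i$. This direction is the same throughout the box, and the $\ell_1$-term contributes $\alpha$. If a positive window $W_j$ uses coordinate $i$, then (5) shows that $y_i$ moves towards $2b_{j,i}$. This cannot increase $D_j$.

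*Case 2: $|y_i-g_i(t)|\le1/2$ for all $i$.* By (5), at every point of the box, $W_j>0$ implies $b_{j,i}y_i^{[j]}\ge5/4$ for all $i$. The sum in $U$ therefore vanishes on the box. Moreover $t<3T-2$, since otherwise $x$ would open lock $T$. Hence $\partial_tU\ge\alpha(5k-4k)\ge\alpha$ on the box. This proves the claim.

If also $f(x)\ge3/8$, then $U(x+\zeta\xi)>1/4$ with probability at least $1/4$. Therefore
$$\partial_uf(x)=\mathbb E\big[(\mathbf 1\{U>1/4\}\,\partial_uU)(x+\zeta\xi)\big]\ge\alpha\Big(\frac14-p\Big)-2p\ge\frac\alpha5 .$$
For $x=x_\theta$, using $d\le3k$, we obtain
$$\|\nabla J(\theta)\|\ge\frac14\cdot\frac G{40\sqrt k}\cdot\sqrt{\frac H{6k}}\cdot\frac1{300kT}>\frac{G\sqrt H}{2\cdot10^5k^2T}\ge\epsilon .$$

So a successful output $\theta$ yields a query $x_\theta$ that opens lock $T$. Lemma 1 gives $N\ge T^3$ and $B\ge T$. ∎

## C Proofs for Section 5.2

Let $\mathrm{sig}(a)=1/(1+e^{-a})$. For a scale $D\ge1$, put $F(\theta)=\mathbb E\,\mathrm{sig}((\theta+\xi)/D)$ with $\xi\sim\mathcal N(0,1)$.

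We define a two-step MDP $\mathcal M$. At the initial state $s_0$, action $a$ earns $r_0(a)=\frac12+\frac1{100}\mathrm{sig}(a/D)$. The next state is $(\omega,\phi,\varsigma)$. Its components are independent of $a$ and of each other, with $\omega\sim\mathcal N(0,1)$, $\phi$ uniform on $[0,2\pi]$, and $\varsigma$ a uniform sign. There, action $a$ earns $\frac12(1+\varsigma\psi(a))$, where $\psi(a)=\cos(\omega a+\phi)$. The process then enters an absorbing state with reward zero. Since $\gamma=1/2$, we have $J(\theta)=\frac38+F(\theta)/200$.

**Lemma 2.** *If a safe rule moves from $\theta$ to $\theta+\Delta$ on $\mathcal M$, then $0\le\Delta\le1$ and $\Delta\le\sup_{x\ge\theta}F'(x)$.*

**Proof.** Let $m_\theta=\mathbb E_{a\sim\pi_\theta}\psi(a)=e^{-\omega^2/2}\cos(\omega\theta+\phi)$. Define $\mathcal M_\theta$ by making two changes at $s_0$. After action $a$, the sign $\varsigma$ has conditional mean $-\frac12(\psi(a)-m_\theta)$ given $(\omega,\phi)$. The reward of $a$ becomes
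$$r_0(a)+\tfrac18\,\mathbb E_{\omega,\phi}\big[(\psi(a)-m_\theta)m_\theta\big]\in[0,1].$$

Under $\pi_\theta$, the sign is still uniform given $(\omega,\phi)$, so $\mu^{\pi_\theta}$ is unchanged. The second state has value $\frac12(1+\varsigma m_\theta)$, so the two changes cancel in $Q^{\pi_\theta}(s_0,a)$. All other action values are unchanged. The rule therefore makes the same move in $\mathcal M$ and in $\mathcal M_\theta$.

In $\mathcal M_\theta$, the unnormalized return of $\pi_{\theta+\Delta}$ is lower than in $\mathcal M$ by
$$\tfrac18\,\mathbb E(m_{\theta+\Delta}-m_\theta)^2=\tfrac18\,\mathbb E\big[e^{-\omega^2}(1-\cos\omega\Delta)\big]=\frac{1-e^{-\Delta^2/6}}{8\sqrt3}.$$
Safety in $\mathcal M_\theta$ thus requires
$$F(\theta+\Delta)-F(\theta)\ge\frac{100}{8\sqrt3}\big(1-e^{-\Delta^2/6}\big)\ge\min\{\Delta^2,1\}.$$
The function $F$ is strictly increasing with values in $(0,1)$. Hence $0\le\Delta<1$ and $\Delta^2\le\Delta\sup_{x\ge\theta}F'(x)$. ∎

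**Proof of Theorem 5.** For part 1, take $D=1/(4000\epsilon)$. On $[0,D]$,
$$F'\ge\mathbb P(|\xi|\le1)\,\mathrm{sig}'(2)/D\ge1/(15D),$$
so $J'>\epsilon$ there. Also $F'\le1/(4D)$ everywhere. By Lemma 2, leaving $[0,D]$ takes at least $4D^2$ updates.

For part 2, take $D=1$. We have $e^{-|a|}/4\le\mathrm{sig}'(a)\le1-\mathrm{sig}(a)\le e^{-a}$. Averaging gives, for $\theta\ge0$,
$$e^{-\theta}/8\le F'(\theta)\le1-F(\theta)\le2e^{-\theta}.$$
This proves (2) with $\mu_0=1/16$ and $\epsilon_0=0$. By Lemma 2, each step satisfies $\Delta\le\min\{1,2e^{-\theta_t}\}$. Hence
$$e^{\theta_{t+1}}\le e^{\theta_t}(1+2\Delta)\le e^{\theta_t}+4 .$$
It follows that $J^*-J(\theta_t)\ge1/(1600(1+4t))$. ∎
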